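# Non-convex matrix sensing with Pauli measurements: A transfer principle and the sharp sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stöger and Zhu proved that factorized gradient descent with spectral initialization recovers a positive semidefinite $d\times d$ matrix of rank $r$ and condition number $\kappa$ from $O(\kappa^2rd)$ Gaussian measurements. They asked whether linear dependence on the rank survives without rotation invariance, and whether the factor $\kappa^2$ is needed. We answer both questions for random Pauli measurements. We prove that $O(\kappa^2rd\log d)$ samples suffice, and that gradient descent can fail forever with $c\kappa^2rd\log(d/r)$ samples. The upper bound follows from a transfer principle for a general class of algorithms, whose hypotheses involve no probability. It also covers scaled and Riemannian gradient descent, the Gauss–Newton method and alternating minimization, without resampling and with error bounds in the spectral norm. The main tool is a moment bound for arbitrarily nested applications of the sampling operator. Finally, we show that linear dependence on the rank is not universal. For an isotropic sub-Gaussian ensemble, gradient descent with any fixed step size diverges with $r^{3/2-\eta}d$ samples, although convex recovery needs only $O(rd)$.

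## 1 Introduction

In low-rank matrix sensing, one reconstructs a matrix $X_\star$ of size $d\times d$ and rank $r$ from $m$ linear measurements $y=\mathcal A(X_\star)$. Convex methods succeed when $m$ is about $rd$. Methods that work with low-rank factors are cheaper, but their classical guarantees require $m\gtrsim r^2d$.

Stöger and Zhu [14] removed the extra factor $r$ for gradient descent with Gaussian measurements. Their virtual sequences have since been adapted to Riemannian gradient descent [4], scaled gradient descent [12] and the Gauss–Newton method [16]. Each adaptation is a separate argument, and each uses an independence property peculiar to Gaussian matrices.

A Gaussian operator takes about $md^2$ numbers to store, so the savings of a factorized method matter most for structured measurements. The standard example is Pauli sampling in quantum state tomography. There, convex recovery is known to work with $O(rd\log^2d)$ samples [8], and the Restricted Isometry Property (RIP) holds with $O(rd\log^6d)$ samples [13]. The analyses of factorized and Riemannian methods with spectral initialization [2, 9, 11] require at least order $r^2d$.

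We determine the worst-case sample complexity of gradient descent in this model, including its dependence on the condition number and the logarithm. The upper bound is not tied to one algorithm. Informally, it says the following.

> Suppose that a power series argument would prove convergence if $\mathcal A^*\mathcal A-\mathcal I$ were small from spectral norm to spectral norm on all low-rank matrices. Then its conclusion holds with high probability for Pauli measurements.

No such uniform estimate is needed. For Gaussian measurements it is known to be false unless $m\gtrsim r^2d$ [14, Theorem 3.1].

**Organization of the paper.** The rest of this section states the results. Section 2 collects algebraic preliminaries. Section 3 explains the approach and proves the moment bound. Section 4 proves the transfer principle and applies it. Section 5 discusses open questions, and the appendices prove the lower bounds.

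**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $X^\dagger$ for the pseudoinverse. For Hermitian $Z$, the matrix $[Z]_r$ keeps the $r$ eigenvalues of largest modulus. If $\Pi_X$ is the projector onto the range of $X$, the tangent projection is
$$\mathcal T_X(Z)=\Pi_XZ+Z\Pi_X-\Pi_XZ\Pi_X.$$
We abbreviate $\Pi=\Pi_{X_\star}$, $\Pi^\perp=I-\Pi$ and $\mathcal T_\star=\mathcal T_{X_\star}$. Unless stated otherwise, $C,c>0$ are absolute constants that may change between occurrences.

### 1.1 Problem formulation

Let $d\ge2$ be a power of two. The Pauli matrices are the $d^2$ tensor products of $I,\sigma_x,\sigma_y,\sigma_z$ of size $d\times d$.

**Definition 1.1 (Measurement operator).** Draw Pauli matrices $P_1,\dots,P_m$ independently and uniformly. For $X\in\mathbb C^{d\times d}$, set
$$[\mathcal A(X)]_i=\sqrt{d/m}\,\operatorname{tr}(P_iX).$$

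Fix a positive semidefinite matrix $X_\star$ of rank $r$. Let $\sigma_{\min}$ be its smallest nonzero eigenvalue and $\kappa=\|X_\star\|/\sigma_{\min}$. We observe
$$y=\mathcal A(X_\star+N)+\sqrt{d/m}\,\xi .$$
Here $N$ is a fixed Hermitian matrix, which allows for approximately low-rank targets, and $\xi\sim\mathcal N(0,\sigma^2I_m)$ is independent noise. Exact observations correspond to $N=0$ and $\sigma=0$.

The spectral initialization is $U_0=V|\Lambda|^{1/2}\in\mathbb C^{d\times r}$ and $X_0=U_0U_0^*$, where $[\mathcal A^*(y)]_r=V\Lambda V^*$. Put $M(X)=\mathcal A^*(y-\mathcal A(X))$. We consider five algorithms, each of which uses all samples in every step.

1. **Gradient descent:** $U_{t+1}=U_t+\mu M(X_t)U_t$, with $X_t=U_tU_t^*$. This is Algorithm 1 of [14].
2. **Scaled gradient descent:** $U_{t+1}=U_t+\frac12M(X_t)U_t(U_t^*U_t)^{-1}$, with $X_t=U_tU_t^*$.
3. **Riemannian gradient descent:** $X_{t+1}=[X_t+\mathcal T_{X_t}M(X_t)]_r$.
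4. **Gauss–Newton:** $X_{t+1}=[Z_{t+1}]_r$, where $Z_{t+1}$ minimizes $\|y-\mathcal A(Z)\|_2$ over the range of $\mathcal T_{X_t}$.
5. **Alternating minimization:** starting from $U=U_0$, minimize $\|y-\mathcal A(UV^*)\|_2$ alternately over $V$ and $U$. Let $X_t$ be the product $UV^*$ after $t$ minimizations.

### 1.2 Main result

**Theorem 1.2.** Let $\beta\ge1$. Assume that
$$m\ge C\beta\kappa^2rd\log d,\qquad 
\varepsilon:=\max\Big\{\|N\|,\frac{\|N\|_*}{r}\Big\}+\sigma d\sqrt{\frac{\beta\log d}{m}}\le c\,\sigma_{\min}.\tag{1}$$
For gradient descent, put $\gamma=\mu\sigma_{\min}$ and assume $d^{-\beta}\le\gamma\le1/(2\kappa)$. For the other four algorithms, put $\gamma=1/2$. Then, for each algorithm, with probability at least $1-d^{-\beta}$ all iterates are well defined and
$$\|X_t-X_\star\|\le2\Big(1-\frac{\gamma}{16}\Big)^t\sigma_{\min}+C\varepsilon\qquad\text{for all }t\ge0 .$$

With exact observations and $\mu=1/(2\|X_\star\|)$, gradient descent reaches error $\tau\sigma_{\min}$ in $O(\kappa\log(2/\tau))$ steps. The other methods need $O(\log(2/\tau))$ steps. The noise term has no factor $\kappa$. Since $X_t-X_\star$ has rank at most $2r$, Frobenius and nuclear norm bounds follow on multiplying by $\sqrt{2r}$ and $2r$.

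Theorem 1.2 is a consequence of the transfer principle, Theorem 4.2.

### 1.3 Lower bounds

In the next theorem, the eigenvectors of a diagonal matrix are taken to be coordinate vectors. Ties among them may be broken arbitrarily.

**Theorem 1.3.** Let $r\ge2$ be a power of two, $d/r\ge C$ and $\kappa\ge16$. There is a positive semidefinite $X_\star$ of rank $r$ and condition number $\kappa$ with the following property. If the observations are exact and
$$Crd\le m\le c\,\kappa^2rd\log(d/r),$$
then with probability at least $1/2$, gradient descent satisfies $\|X_t-X_\star\|\ge\sigma_{\min}$ for every $t$ and every step size.

For bounded $\kappa$, order $rd\log(d/r)$ is already necessary for identifiability (Remark A.1). Hence, for powers of two $2\le r\le d^{0.99}$ and large $d$, the worst-case sample complexity of gradient descent is $\Theta(\kappa^2rd\log d)$.

Our second lower bound shows that good concentration does not imply linear dependence on the rank. Call a random real symmetric matrix $A$ *isotropic sub-Gaussian* if, for all symmetric $Z$, the variable $\langle A,Z\rangle$ is centered with variance $\|Z\|_F^2$ and sub-Gaussian norm at most $C\|Z\|_F$. Independent copies of $A$ define $[\mathcal A(X)]_i=m^{-1/2}\langle A_i,X\rangle$.

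**Theorem 1.4.** Fix $\mu>0$ and $\eta\in(0,1/2)$. For all $d\ge r\ge2$, there are an isotropic sub-Gaussian ensemble and a rank-$r$ orthogonal projector $X_\star$ with the following property. If
$$r\to\infty,\qquad \frac m{rd}\to\infty,\qquad m\le r^{3/2-\eta}d,$$
then, with probability tending to one, gradient descent with exact observations and spectral initialization satisfies $\|U_t\|_F\to\infty$ as $t\to\infty$.

In this regime the RIP constant tends to zero, so nuclear norm minimization succeeds. The exponent $3/2$ is optimal (Remark B.1).

**Remark 1.5 (Connection to other work).**

- Projected gradient descent, and the initialization of [15] built on it, need only a constant RIP bound. By [13], they work with $O(rd\log^6d)$ Pauli samples for every $\kappa$, but they repeatedly truncate full $d\times d$ matrices. The classical analysis of alternating minimization [10] leads to a cubic dependence on $r$.
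- Proposition 3.2 is a noncommutative, nonlinear counterpart of the moment calculation of Candès, Romberg and Tao for Fourier sampling [6]. Truncated Neumann series appear in [7, 16], and tree expansions of nonlinear iterations appear in [1]. Our last step is a standard Newton–Kantorovich argument.
- Cai, Lu and You [3, Theorem 3.4] show that the spectral estimator in matrix completion needs a factor $\kappa^2$ to be accurate. Theorem 1.3 concerns the whole trajectory and also captures the logarithm.

## 2 Preliminaries

By rescaling, we assume from now on that $\sigma_{\min}=1$. Define
$$|||Y|||=\max\Big\{\|Y\|,\ \frac{\|Y\|_F}{\sqrt r},\ \max_{P\text{ Pauli}}\frac{|\operatorname{tr}(PY)|}{r}\Big\}.$$
We have $|||Y|||\le\max\{\|Y\|,\|Y\|_*/r\}$. In particular, $|||Y|||=\|Y\|$ if $Y$ has rank at most $r$.

### 2.1 Pauli sampling as a sum of conjugations

Index the Pauli matrices as $P_g$, where $g\in G=\mathbb F_2^{2\log_2d}$, so that $P_gP_h$ is a multiple of $P_{g+h}$. Put $\operatorname{Ad}_g(Y)=P_gYP_g$. These maps preserve products, and $\operatorname{Ad}_g\operatorname{Ad}_h=\operatorname{Ad}_{g+h}$.

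The signs $\chi_a(g)$ defined by $\operatorname{Ad}_g(P_a)=\chi_a(g)P_a$ are the characters of $G$. Their orthogonality gives
$$\sum_{g\in G}\chi_a(g)\operatorname{Ad}_g(Y)=d\operatorname{tr}(P_aY)P_a .\tag{2}$$
In particular, the average of $\operatorname{Ad}_g(Y)$ over $g$ is $\operatorname{tr}(Y)I/d$. If $a_i$ is the index of the $i$th sample, then
$$\mathcal E:=\mathcal A^*\mathcal A-\mathcal I=\frac1m\sum_{i=1}^m\sum_{g\ne0}\chi_{a_i}(g)\operatorname{Ad}_g .\tag{3}$$
This yields the crude bound $\|\mathcal E(Y)\|\le d^2\|Y\|$.

The noise has a similar representation. Let $V$ be the $d\times d$ tensor power of the unitary $\frac12(I+\mathrm i\sigma_x+\mathrm i\sigma_y+\mathrm i\sigma_z)$, and put
$$N_0=\tfrac12\big((1-\mathrm i)V+(1+\mathrm i)V^*\big).$$
Every $\operatorname{tr}(P_gV)$ is a power of $\mathrm i$, so $\operatorname{tr}(P_gN_0)=\pm1$. It follows that $\|N_0\|_F=\sqrt d$ and $|||N_0|||\le\sqrt{2d/r}$. We may write $\xi_i=\sigma\zeta_i\operatorname{tr}(P_{a_i}N_0)$, where the $\zeta_i$ are independent standard Gaussians that are independent of the $a_i$. Define
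$$\mathcal E'=\frac1m\sum_{i=1}^m\sum_{g\in G}\zeta_i\chi_{a_i}(g)\operatorname{Ad}_g,\qquad W=N+\mathcal E(N)+\sigma\mathcal E'(N_0).\tag{4}$$
Then (2) gives
$$\mathcal A^*(y)=X_\star+W+\mathcal E(X_\star),\qquad M(X_\star+H)=-H+W-\mathcal E(H).\tag{5}$$

### 2.2 Matrix power series

**Definition 2.1.** A *formula* is a series of monomials. Each monomial is a scalar times a product of matrix variables, their adjoints, and deterministic matrices, which we call constants. Its degree is the number of variable factors. The *size* of a formula at radius $s$ is
$$\sum_{\text{monomials}}|\text{scalar}|\;s^{\text{degree}}\prod_{\text{constants }Y}|||Y|||.$$
For a linear formula, size means size at radius one. A formula is *controlled* if its size at some absolute radius $c$ is at most $C$.

The identity is the empty product. Thus $\Pi^\perp=I-\Pi$ has size $2$, while $\Pi$ and $X_\star^\dagger$ have size $1$. Because adjoints are allowed, linearity and derivatives are understood over $\mathbb R$.

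Comparison with scalar power series shows that controlled formulas are closed under sums, products, and substitution of controlled formulas without a degree-zero term. Likewise, a bound on the size at radius $s$ bounds the first two derivatives on the ball of radius $s/2$.

**Lemma 2.2.** There are controlled formulas $\Pi(F)$ and $\mathcal S(F)$, all of whose monomials contain a constant, such that $\Pi(0)=\Pi$ and
$$\mathcal S(F)=\mathcal T_\star F+(\text{terms of degree at least }2).$$
If $F$ is Hermitian and $\|F\|\le c$, then $[X_\star+F]_r=X_\star+\mathcal S(F)$. This matrix is positive semidefinite of rank $r$, with range projector $\Pi(F)$.

*Proof.* Solve
$$\Gamma=(\Pi^\perp-\Gamma)F(\Pi+\Gamma)X_\star^\dagger$$
degree by degree. The size of $\Gamma$ at radius $s\le1/6$ is bounded by the smallest positive solution of $g=s(2+g)(1+g)$, and hence by $6s$. Also $\Gamma=\Pi^\perp\Gamma\Pi$.

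Multiplying the equation on the right by $X_\star$ gives $(\Pi^\perp-\Gamma)(X_\star+F)(\Pi+\Gamma)=0$. Thus the range of $\Pi+\Gamma$ is invariant under $X_\star+F$. For small $F$, the quadratic form exceeds $1/2$ on the unit vectors of this range. By Weyl's inequality, the range is therefore the leading eigenspace. Its projector is
$$\Pi(F)=(\Pi+\Gamma)(I+\Gamma^*\Gamma)^{-1}(\Pi+\Gamma)^* ,$$
where the inverse is expanded as a Neumann series. Since $(I-\Pi(F))X_\star=-(I-\Pi(F))\Gamma X_\star$, we may take
$$\mathcal S(F)=\Pi(F)F+(I-\Pi(F))(\Pi^\perp-\Gamma)F(\Pi+\Gamma).\qquad\square$$

If $X_\star+H$ has rank at most $r$ and $\|H\|<1$, its Schur complement vanishes. This gives another controlled formula:
$$\Pi^\perp H\Pi^\perp=\mathcal N(H):=\sum_{j\ge0}(-1)^j\,\Pi^\perp HX_\star^\dagger(HX_\star^\dagger)^jH\Pi^\perp .\tag{6}$$

## 3 Proof ideas

### 3.1 The obstacle

We need to bound $\|\mathcal E(X_t-X_\star)\|$ although $X_t$ depends on $\mathcal E$. The difficulty already appears in the second-order term $\mathcal E\mathcal T_\star\mathcal E(X_\star)$, where one sample can contribute to both copies of $\mathcal E$. For a general isotropic ensemble, the resulting bias can have norm of order $r^{3/2}d/m$ even when $\|X_\star\|=1$. This causes the divergence in Theorem 1.4.

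For Pauli measurements, reusing a sample instead imposes a linear relation on the conjugations in (3). We use this to bound the terms of every order without losing a factor $\sqrt r$. We then run the algorithm on formal power series in $\mathcal E$, truncate at order $O(\log d)$, and show that the actual trajectory stays close to the truncation.

### 3.2 Moments of nested expressions

The following lemma is the central estimate. A vector $h\in\mathbb F_2^D$ defines a linear form $h(g)=\sum_jh_jg_j$ from $G^D$ to $G$.

**Lemma 3.1.** Let $h_1,\dots,h_J$ span $\mathbb F_2^D$, and let $g$ be uniform on $G^D$. For all matrices $Y_1,\dots,Y_J$,
$$\big\|\mathbb E\,\operatorname{Ad}_{h_1(g)}(Y_1)\cdots\operatorname{Ad}_{h_J(g)}(Y_J)\big\|\le\Big(\frac rd\Big)^D\prod_{j=1}^J|||Y_j|||.$$

*Proof.* Work in $L^2(G^D;\mathbb C^d)$. For a subspace $V\subset\mathbb F_2^D$, let $E_V$ be conditional expectation given $\{h(g):h\in V\}$. These orthogonal projections commute, because each averages over a subgroup. If $h\notin V$, then $h(g)$ is uniform and independent of the forms in $V$.

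Let $T_j$ be multiplication by $\operatorname{Ad}_{h_j(g)}(Y_j)$, and set
$$L_j=\operatorname{span}(h_1,\dots,h_j),\qquad R_j=\operatorname{span}(h_{j+1},\dots,h_J).$$
For a constant vector $x$, put $f_j=E_{L_j}T_{j+1}\cdots T_Jx$. Commutativity gives $E_{R_j}f_j=f_j$. The tower property then gives
$$f_{j-1}=S_jf_j,\qquad S_j:=E_{L_{j-1}}T_jE_{R_j}.$$
Since $f_J=x$ and $f_0=\mathbb E\,T_1\cdots T_Jx$, it suffices to bound the norms of the $S_j$.

We always have $\|S_j\|\le\|Y_j\|$. If $h_j\notin R_j$ and $f=E_{R_j}f$, independence and (2) give
$$\|T_jf\|^2=\mathbb E\langle f,\operatorname{Ad}_{h_j(g)}(Y_j^*Y_j)f\rangle=\frac{\|Y_j\|_F^2}{d}\|f\|^2 .$$
Thus $\|S_j\|\le\|Y_j\|_F/\sqrt d$. Taking adjoints gives the same bound if $h_j\notin L_{j-1}$.

Suppose that both $h_j\notin R_j$ and $h_j\notin L_{j-1}$. Expand
$$T_j=\sum_{a\in G}(\chi_a\circ h_j)\,\frac{\operatorname{tr}(P_aY_j)}{d}P_a .$$
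In the Fourier basis of $G^D$, the projection $E_V$ keeps a subgroup of characters. This subgroup does not contain $\chi_a\circ h$ when $a\ne0$ and $h\notin V$. Two nonzero blocks in one column of $S_j$ would place some $\chi_{a+a'}\circ h_j$ with $a\ne a'$ in the subgroup belonging to $L_{j-1}$. Two in one row would place it in the subgroup belonging to $R_j$. Hence each row and column has at most one nonzero block, and
$$\|S_j\|\le\max_a|\operatorname{tr}(P_aY_j)|/d.$$

In all cases $\|S_j\|\le(r/d)^{e_j/2}|||Y_j|||$, where $e_j$ counts how many of the conditions $h_j\notin L_{j-1}$ and $h_j\notin R_j$ hold. Each condition holds for exactly $D$ indices. Thus $\sum_je_j=2D$. $\square$

We define *words* recursively. A word is a finite product of factors. Each factor is a deterministic matrix, called a *leaf*, or has the form $\mathcal E(v)$ or $\mathcal E'(v)$ for an anchored word $v$. A word is *anchored* if at least one of its own factors is a leaf.

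For example, $Y_1\mathcal E(Y_2)$ is anchored, while $\mathcal E(Y_1)\mathcal E(Y_2)$ is not. The *degree* of a word counts the occurrences of $\mathcal E$ and $\mathcal E'$ at all depths. Its *weight* $\operatorname{wt}$ is the product of $|||Y|||$ over the leaves at all depths. The empty word is $I$ and has weight one. The adjoint of a word is a word of the same degree and weight.

**Proposition 3.2.** If $v$ is a word of degree $n\ge1$ and $nrd\le m$, then
$$\|\mathbb Ev\|\le\Big(\frac{16nrd}{m}\Big)^{n/2}\operatorname{wt}(v).$$

*Proof.* Number the occurrences of $\mathcal E$ and $\mathcal E'$ by $u\in[n]$. Expand occurrence $u$ by (3) or (4), with sample index $i_u$ and group variable $g_u$. The matrix part of each term is
$$\prod_j\operatorname{Ad}_{h_j(g)}(Y_j),$$
where the $Y_j$ are the leaves in order and $h_j(g)$ is the sum of the $g_u$ over the occurrences enclosing $Y_j$. By anchoring, for each $u$ some leaf has the form $g_u+\sum_{u'\text{ encloses }u}g_{u'}$. These forms are triangular, so the $h_j$ span $\mathbb F_2^n$.

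Group the sample indices by the partition of $[n]$ they induce. Consider a block $b$ containing $e$ occurrences of $\mathcal E'$. The expectation of its scalar factors is
$$\mathbb E\zeta^e\cdot\mathbf 1\Big[\sum_{u\in b}g_u=0\Big]\prod_{u\in b\text{ of type }\mathcal E}\big(1-\mathbf 1[g_u=0]\big).$$
This vanishes for a singleton, and $|\mathbb E\zeta^e|\le(|b|-1)!$.

Fix a partition with $B\le n/2$ blocks. Expanding the last products gives at most $2^n$ signed indicators of linear systems. Each system has a solution space isomorphic to $G^D$ with $D\le n-B$, and the restricted forms $h_j$ span $\mathbb F_2^D$. By Lemma 3.1, the sum of the matrix parts over this space has norm at most
$$d^{2D}(r/d)^D\operatorname{wt}(v)\le(rd)^{n-B}\operatorname{wt}(v).$$

At most $m^B$ index choices induce the partition. The sum of $\prod_b(|b|-1)!$ over all partitions with $B$ blocks is the number of permutations with $B$ cycles. This is the coefficient of $x^B$ in $x(x+1)\cdots(x+n-1)$, so it is at most $\binom nBn^{n-B}$. Therefore
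$$\|\mathbb Ev\|\le2^n\operatorname{wt}(v)\sum_{B\le n/2}\binom nB\Big(\frac{nrd}{m}\Big)^{n-B}\le4^n\Big(\frac{nrd}m\Big)^{n/2}\operatorname{wt}(v).\qquad\square$$

### 3.3 A space in which the sampling error is small

Fix an integer $L\ge2$ and assume that
$$\rho:=40\sqrt{Lrd/m}\le1 .$$
If a random matrix $f_k$ is a linear combination of words of degree $k$, set
$$[f_k]_\circ=\inf\Big\{\sum_j|c_j|\operatorname{wt}(v_j):\ f_k=\sum_jc_jv_j,\ \deg v_j=k\Big\},$$
where the $c_j$ are deterministic. Define $[f_k]_\bullet$ in the same way using only anchored words.

These combinations form a finite-dimensional space, since they are polynomials of degree $k$ in the coefficients of $\mathcal E$ and $\mathcal E'$. Both expressions are norms, because for each outcome the ratio $\|v\|/\operatorname{wt}(v)$ is bounded over words of degree $k$. Inserting $I$ as a leaf shows that $[\,\cdot\,]_\circ\le[\,\cdot\,]_\bullet\le(d/r)[\,\cdot\,]_\circ$.

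For a formal series $f=\sum_{k\ge0}z^kf_k$, define
$$|f|_\circ=\sum_k\rho^k[f_k]_\circ,\qquad |f|_\bullet=\sum_k\rho^k[f_k]_\bullet .$$
The series of finite norm form a Banach space, and the adjoint $f^*=\sum_kz^kf_k^*$ is an isometry for both norms. The definitions give
$$|fg|_\circ\le|f|_\circ|g|_\circ,\qquad |fg|_\bullet,\ |gf|_\bullet\le|f|_\circ|g|_\bullet,\qquad |z\mathcal Ef|_\circ,\ |z\mathcal E'f|_\circ\le\rho|f|_\bullet .\tag{7}$$
The last inequality is the uniform estimate we wanted. It holds by construction. Proposition 3.2 connects it to actual matrices.

Call a series $f$ *good* for a given outcome if $\sum_{k\le L}2^k\|f_k\|\le|f|_\circ$.

**Lemma 3.3.** Each fixed series is good with probability at least $1-Lde^{-L}$.

*Proof.* The inequality $\|f_0\|\le[f_0]_\circ$ always holds. For $1\le k\le L$, choose an even $q$ with $L\le qk\le3L$. If $v$ is a word of degree $k$, Proposition 3.2 gives
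$$\mathbb E\|v\|^q\le\operatorname{tr}\mathbb E(vv^*)^{q/2}\le d\Big(\frac{48Lrd}m\Big)^{qk/2}\operatorname{wt}(v)^q\le d\Big(\frac\rho{2e}\Big)^{qk}\operatorname{wt}(v)^q .$$
By Minkowski's inequality, the same bound on the $q$th moment holds for $f_k$, with $[f_k]_\circ$ in place of the weight. Markov's inequality shows that $\|f_k\|\le(\rho/2)^k[f_k]_\circ$ except with probability $de^{-L}$. Take a union bound over $k$. $\square$

## 4 Proof of the main result

### 4.1 The transfer principle

By (5), an update at $X_\star+H$ sees the data through $F=W-\mathcal E(H)$. An update that solves a least squares problem also involves this quantity at the new iterate. We therefore study recursions
$$H_{t+1}=\Theta(H_t,F_t,F_{t+1}),\qquad F_t=W-\mathcal E(H_t),\qquad H_0=\mathcal S(W+\mathcal E(X_\star)).\tag{8}$$
A formula in $H,F,F'$ is *anchored* if each monomial contains a constant, $H$ or $H^*$.

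**Definition 4.1.** Let $K\ge1$ and $0<\gamma\le1/2$. A formula $\Theta$ is *$(K,\gamma)$-regular* if it has degree at most one in $F'$ and
$$\Theta(H,F,F')=\mathcal LH+\mathcal M(F,F')+\gamma\Psi(H,F,F'),$$
where the following conditions hold.

1. The map $\mathcal L$ is linear, and each $\mathcal L^n$ is given by a linear formula of size at most $K(1-\gamma)^n$.
2. The formula $\mathcal M$ is linear and anchored, with size at most $K\min\{1,\kappa\gamma\}$. Moreover, $\mathcal M(F,F)=(\mathcal I-\mathcal L)\mathcal B(F)$ for an anchored linear formula $\mathcal B$ of size at most $K$.
3. The formula $\Psi$ is anchored, has only terms of degree at least two, and has size at most $K$ at radius $1/K$.

None of these conditions involves the measurements.

**Theorem 4.2 (Transfer principle).** Let $\Theta$ be $(K,\gamma)$-regular with $\gamma\ge d^{-\beta}$. Assume (1), with constants depending only on $K$. Then, with probability at least $1-d^{-\beta}$, each step of (8) has exactly one solution and
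$$\|H_t\|\le(1-\gamma/16)^t+C_K\varepsilon\qquad\text{for all }t\ge0 .$$
On the same event, $\|W+\mathcal E(X_\star)\|$ and all $\|H_t\|$, $\|F_t\|$ are at most $1/K$.

*Proof.* In this proof, constants may depend on $K$. First choose a small constant $R\le1/(6K)$. Then take $L=\lceil C_0\beta\log d\rceil$ with $C_0$ large. Put
$$w=N+z\mathcal E(N)+z\sigma\mathcal E'(N_0),\qquad \nu=2|||N|||+\rho\sigma\sqrt{2d/r}.$$
We have $|w|_\circ\le\nu\le C\varepsilon$. By (1), we may assume that $\nu$ and $\kappa\rho$ are as small as needed relative to $R$. Finally, set $\theta=1-\gamma/2$ and $T=\lceil2L/\gamma\rceil$. Then
$$\theta^T\le e^{-L},\qquad(1-\gamma/16)^T\ge2^{-L/2}.\tag{9}$$

**Step 1: The formal trajectory.** For series $h,h'$, define
$$\Phi(h,h')=\Theta(h,\,w-z\mathcal Eh,\,w-z\mathcal Eh').$$
Introduce the norm $|h|=\sup_{n\ge0}(1-\gamma)^{-n}|\mathcal L^nh|_\bullet$. It satisfies $|h|_\bullet\le|h|\le K|h|_\bullet$ and $|\mathcal Lh|\le(1-\gamma)|h|$.

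Let $p=\mathcal B(w)$, so that $|p|_\bullet\le K\nu\le R/2$. Condition 2 gives
$$\Phi(h,h')-p=\mathcal L(h-p)+\Xi(h,h'),$$
where
$$\Xi(h,h')=-\mathcal M(z\mathcal Eh,z\mathcal Eh')+\gamma\Psi(h,w-z\mathcal Eh,w-z\mathcal Eh').$$
Every monomial has an anchored factor, so (7) applies term by term. On $|h|_\bullet,|h'|_\bullet\le R$, each partial derivative of $\Xi$ has norm at most $C\gamma(\kappa\rho+R)\le\gamma/8$ with respect to $|\cdot|$. Also,
$$|\Xi(p,p)|\le C\gamma\nu(\kappa\rho+\nu)\le\gamma\nu/2 .$$

Consequently, for every $s\in[\nu,R/2]$, the map $\Phi$ sends pairs from the ball $|h-p|\le s$ into that ball. By Banach's fixed point theorem, $h'=\Phi(h,h')$ defines a map $h\mapsto h'$ of the ball into itself. Its Lipschitz constant is at most $(1-7\gamma/8)/(1-\gamma/8)\le\theta$. Its fixed point $h_\infty$ satisfies $|h_\infty-p|\le\nu$.

The series $h_0=\mathcal S(w+z\mathcal E(X_\star))$ satisfies $|h_0-p|\le C(\nu+\kappa\rho)\le R/2$. Its iterates therefore obey
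$$|h_t|_\bullet\le R,\qquad|h_t-h_\infty|\le R\theta^t,\qquad|h_\infty|_\bullet\le(K+1)\nu.\tag{10}$$
Set $x_t=h_t$ for $t<T$ and $x_t=h_\infty$ for $t\ge T$. The defect $q_t=x_{t+1}-\Phi(x_t,x_{t+1})$ vanishes unless $t=T-1$, and $|q_{T-1}|\le Ce^{-L}$.

**Step 2: The formal linear response.** Let $e$ range over the real basis of $\mathbb C^{d\times d}$ consisting of the matrix units and their multiples by $\mathrm i$. For $s\ge0$, define $u_{t,s}=u_{t,s}(e)$ by
$$u_{0,s}=\mathbf 1[s=0]e,\qquad u_{t+1,s}=D\Phi(x_t,x_{t+1})[u_{t,s},u_{t+1,s}]+\mathbf 1[t+1=s]e.\tag{11}$$
By the derivative bounds in Step 1, these equations have unique solutions. They vanish for $t<s$ and satisfy
$$|u_{t,s}|_\bullet\le2K\theta^{t-s}\qquad(t\ge s).\tag{12}$$
For $s>T$, the series $u_{t,s}$ depends only on $t-s$.

**Step 3: Truncation.** The series above were constructed without fixing an outcome, so Lemma 3.3 applies to them. We require the following series to be good:

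- $w$, $w+z\mathcal E(X_\star)$ and $q_{T-1}$;
- $x_t$ and $z\mathcal Ex_t$ for $t\le T$;
- $u_{t,s}(e)$ and $z\mathcal Eu_{t,s}(e)$ for all $e$, $s\le T+1$ and $0\le t-s\le T$.

There are at most $Cd^2T^2$ of them, and $T\le3Ld^\beta$. For large $C_0$, all are good with probability at least $1-d^{-\beta}$. Fix such an outcome. The rest of the proof is deterministic.

Write $f^\flat(z)=\sum_{k<L}z^kf_k$ and $\widetilde H_t=x_t^\flat(1)$. Let $\Phi_z$ be $\Phi$ evaluated on matrix functions of a complex number $z$. The adjoint of a function $f(z)$ is interpreted as $f(\bar z)^*$, which preserves holomorphy. On $|z|\le2$, goodness gives
$$\|x_t^\flat(z)\|\le R,\qquad\|w(z)-z\mathcal Ex_t^\flat(z)\|\le\nu+\rho R\le2R .$$
Hence
$$x_{t+1}^\flat(z)-\Phi_z\big(x_t^\flat(z),x_{t+1}^\flat(z)\big)-q_t^\flat(z)\tag{13}$$
is holomorphic and bounded by $C$ on $|z|<2$. It vanishes to order $L$ at zero, because its lower coefficients agree with those of the formal identity defining $q_t$. By the Schwarz lemma, its norm at $z=1$ is at most $C2^{-L}$. For $t\ge T$, all arguments of $\Theta$ are $O(\nu)$, so the bound improves to $C\nu2^{-L}$. The same argument bounds $\widetilde H_0-\mathcal S(W+\mathcal E(X_\star))$ by $C2^{-L}$.

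For matrix sequences, define
$$\|H\|_\omega=\sup_t\frac{\|H_t\|}{\omega_t},\qquad\omega_t=(1-\gamma/16)^t+\nu,$$
and define the residual of (8) by
$$\mathcal R(H)_0=H_0-\mathcal S(W+\mathcal E(X_\star)),\qquad\mathcal R(H)_{t+1}=H_{t+1}-\Phi_1(H_t,H_{t+1}).$$
The preceding estimates and (9) show that
$$\|\mathcal R(\widetilde H)\|_\omega\le\tau/2,\qquad\tau:=C2^{-L/2}.\tag{14}$$

We next construct an approximate right inverse of $D\mathcal R(\widetilde H)$. Define a block lower triangular operator $\mathcal G$ by
$$\mathcal G_{t,s}e=u_{t,s}(e)^\flat(1)\qquad(0\le t-s\le T),$$
with all other blocks zero. By (12), each block has norm at most $Cd^2\theta^{t-s}$. Since $\omega_s\le(1-\gamma/16)^{-(t-s)}\omega_t$ for $s\le t$, we obtain
$$\|\mathcal G\|_\omega\le\Lambda:=Cd^2/\gamma .$$

Apply the argument used for (13) to the identity (11). It shows that the blocks of $\mathcal I-D\mathcal R(\widetilde H)\mathcal G$ with $0\le t-s\le T$ have norm at most $Cd^22^{-L}$. The blocks with $t-s=T+1$ have norm at most $Cd^4\theta^T$, by the crude bound on $\mathcal E$. All other blocks vanish. Using (9),
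$$\|\mathcal I-D\mathcal R(\widetilde H)\mathcal G\|_\omega\le CTd^42^{-L/2}\le1/4.\tag{15}$$

**Step 4: Correction.** Let $\|v\|_\omega\le\tau$ and $H=\widetilde H+\mathcal Gv$. For large $C_0$,
$$\|H_t-\widetilde H_t\|\le2\Lambda\tau\le R/d^2 .$$
All arguments of $\Theta$ then have norm at most $3R\le1/(2K)$. In this region, the second derivatives of $\Phi_1$ are bounded by $Cd^4$. Thus (15) gives
$$\|\mathcal I-D\mathcal R(H)\mathcal G\|_\omega\le\tfrac14+Cd^4\Lambda^2\tau\le\tfrac12 .\tag{16}$$
By (14) and (16), the map $v\mapsto v-\mathcal R(\widetilde H+\mathcal Gv)$ is a contraction of the ball $\|v\|_\omega\le\tau$ into itself. Its fixed point gives a solution $H$ of (8). By (10),
$$\|H_t\|\le R\theta^t+(K+1)\nu+\Lambda\tau\omega_t\le(1-\gamma/16)^t+(K+2)\nu .$$

It remains to prove uniqueness. Both $D\mathcal R(H)$ and $\mathcal G$ are block lower triangular. The diagonal blocks of (16) show that $\mathcal I-D_2\Phi_1(H_t,H_{t+1})$ is surjective, and hence invertible. Since $\Phi_1(H_t,\cdot)$ is affine, $H_{t+1}$ is the only solution of its equation. $\square$

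### 4.2 Proof of Theorem 1.2

We write each update as a regular formula with an absolute constant $K$. The identities below hold whenever $\|H_t\|$ and $\|F_t\|$ are below an absolute constant. After enlarging $K$, Theorem 4.2 and induction identify the algorithm with the solution of (8). The initialization is covered by (5) and Lemma 2.2.

Unless stated otherwise, $H=X_t-X_\star$, $F=F_t$, $F'=F_{t+1}$ and $M=F-H$.

**Gradient descent.** Here $\gamma=\mu$ and $X_{t+1}=(I+\mu M)X_t(I+\mu M)$. Expand this product and subtract $\mu(\Pi^\perp H\Pi^\perp-\mathcal N(H))$, which is zero by (6). We obtain
$$\begin{aligned}
\mathcal LH&=H-\mu(X_\star H+HX_\star)-\mu\Pi^\perp H\Pi^\perp,\\
\mathcal M(F,F')&=\mu(X_\star F+FX_\star)=(\mathcal I-\mathcal L)\mathcal T_\star F,\\
\Psi&=MH+HM+\mu M(X_\star+H)M+\mathcal N(H).
\end{aligned}$$
Conditions 2 and 3 hold because $\mu\kappa\le1/2$.

For condition 1, split $H$ into its four blocks. On $\Pi H\Pi$, the map $\mathcal L$ acts as $Z\mapsto SZ+ZS$, where $S=\Pi/2-\mu X_\star$ and $|||S|||\le1/2-\mu$. On each off-diagonal block, it multiplies on one side by $\Pi-\mu X_\star$, which has norm $1-\mu$. On the last block, it multiplies by $1-\mu$. Hence $\mathcal L^n$ has size at most $9(1-\mu)^n$.

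For the remaining algorithms, $\gamma=1/2$. It suffices to exhibit a controlled anchored formula that has no degree-zero term, is affine in $F'$ and satisfies condition 1. Condition 2 then holds with $\mathcal B(F)=\sum_n\mathcal L^n\mathcal M(F,F)$. Write $\Pi_t=\Pi(H)$ and $\Pi_t^\perp=I-\Pi_t$.

**Scaled gradient descent.** Using (6) again,
$$H_{t+1}=H+\tfrac12(M\Pi_t+\Pi_tM)+\tfrac14MX_t^\dagger M-\Pi^\perp H\Pi^\perp+\mathcal N(H).$$
We have
$$X_t^\dagger=\big((X_\star+\Pi^\perp)+(H+\Pi-\Pi_t)\big)^{-1}\Pi_t .$$
A Neumann expansion using $(X_\star+\Pi^\perp)^{-1}=X_\star^\dagger+\Pi^\perp$ shows that this is controlled and anchored. For $n\ge1$, we have $\mathcal L^nH=2^{-n}(\Pi H\Pi^\perp+\Pi^\perp H\Pi)$.

**Riemannian gradient descent.** Since $X_t+M=X_\star+F$,
$$H_{t+1}=\mathcal S\big(F-\Pi_t^\perp M\Pi_t^\perp\big).$$
The linear part is $\mathcal T_\star F$, so $\mathcal L=0$.

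**Gauss–Newton.** Use the state $H_t=Z_t-X_\star$, with $Z_0=X_0$. Then $X_t=X_\star+\mathcal S(H)$ has range projector $\Pi_t$. The constraint and the normal equations together read $Z_{t+1}=\mathcal T_{X_t}(X_\star+F')$. Equivalently,
$$H_{t+1}=\Pi_tF'+F'\Pi_t-\Pi_tF'\Pi_t+\Pi_t^\perp\mathcal S(H)\Pi_t^\perp .$$
Again $\mathcal L=0$. The unique solution is Hermitian, because its adjoint solves the same equation. Finally, $\|X_t-X_\star\|\le2\|H_t\|$ by the best approximation property of $[\,\cdot\,]_r$.

**Alternating minimization.** The loss is invariant under $X\mapsto X^*$, because $y$ is real. We may therefore replace every second iterate by its adjoint, which does not change the error. Each step then minimizes over matrices whose range lies in that of $X_t^*$. The projector onto this range is the controlled formula
$$Q=B(B^*B+\Pi^\perp)^{-1}B^*,\qquad B=X_t^*X_\star^\dagger=\Pi+H^*X_\star^\dagger .$$
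The constraint and the normal equations read $X_{t+1}=Q(X_\star+F')$. Since $(I-Q)X_t^*=0$,
$$H_{t+1}=QF'+(I-Q)H^*\Pi .$$
Thus $\mathcal LH=\Pi^\perp H^*\Pi$ and $\mathcal L^2=0$. This completes the proof. $\square$

## 5 Discussions

For Pauli measurements, a sample bound linear in the rank now reduces to a deterministic calculation with the update rule. Several questions remain.

**Other ensembles.** The proof of Theorem 4.2 uses the measurements only through the representation (5), Proposition 3.2 and a polynomial bound on $\mathcal E$. Theorem 1.4 shows that isotropy and sub-Gaussian tails cannot replace the moment bound. It would be useful to characterize the ensembles that satisfy it.

**The reach of the lower bounds.** Theorem 1.3 uses a highly symmetric target. It does not decide whether $\kappa^2$ is needed for generic targets or for Gaussian measurements. Theorem 1.4 does not cover step sizes that shrink with the rank.

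**Random initialization.** Our formal trajectory stays in a region where the update is contractive. A transfer principle for random initialization would also have to follow the escape from saddle points.

## References

1. M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
2. H. Cai, L. Huang, J. You. Quantized low-rank quantum state tomography: Hyperbolic quantization and Riemannian least-squares recovery. arXiv:2608.27503.
3. J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
4. J.-F. Cai, T. Wu, R. Xia. Fast non-convex matrix sensing with optimal sample complexity. *UAI*, 2025.
5. E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
6. E. Candès, J. Romberg, T. Tao. Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory*, 2006.
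7. E. Candès, T. Tao. The power of convex relaxation: Near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.
8. D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
9. M.-C. Hsu, E.-J. Kuo, W.-H. Yu, J.-F. Cai, M.-H. Hsieh. Quantum state tomography via nonconvex Riemannian gradient descent. *Phys. Rev. Lett.*, 2024.
10. P. Jain, P. Netrapalli, S. Sanghavi. Low-rank matrix completion using alternating minimization. *STOC*, 2013.
11. A. Kyrillidis, A. Kalev, D. Park, S. Bhojanapalli, C. Caramanis, S. Sanghavi. Provable compressed sensing quantum state tomography via non-convex methods. *npj Quantum Inf.*, 2018.
12. Z. Li, M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.
13. Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. *NeurIPS*, 2011.
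14. D. Stöger, Y. Zhu. Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
15. S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
16. X. Wu, J.-F. Cai, Z. Xu, Z. Yang. Rank-optimal sample complexity of Riemannian Gauss-Newton for low-rank matrix recovery. arXiv:2611.01542.

## Appendix A: Proof of Theorem 1.3

Let $q=2d/r=2^k$ and index the coordinates of $\mathbb C^q$ by $\mathbb F_2^k$. Let $a$ be the last unit vector of $\mathbb F_2^k$, and take
$$X_\star=(\kappa e_0e_0^*+e_ae_a^*)\otimes I_{r/2}.$$
The only Pauli matrices not orthogonal to $X_\star$ are
$$\operatorname{diag}\big((-1)^{b\cdot u}\big)_{u}\otimes I_{r/2},\qquad b\in\mathbb F_2^k .$$
The number $n$ of samples of this type is binomial with mean $\lambda=2m/(rd)$. With probability at least $0.9$, we have $600\le\lambda/2\le n\le2\lambda$. Given $n$, their labels $b_1,\dots,b_n$ are independent and uniform.

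The matrix $\mathcal A^*(y)$ is diagonal. Up to a common positive factor, its value on block $u$ is
$$S(u)=\sum_{i=1}^nc_i(-1)^{b_i\cdot u},\qquad c_i=\kappa+(-1)^{b_i\cdot a}.$$
We have $S(0)\ge|S(u)|$ for every $u$. By Chebyshev's inequality, $|S(a)|\le n+4\kappa\sqrt n$ with probability at least $15/16$.

Condition also on the bits $b_i\cdot a$. For the $q/2-1$ nonzero vectors $u$ with last coordinate zero, the $S(u)$ are pairwise independent Rademacher sums with coefficients $c_i\ge\kappa-1$.

Put $J=\lceil32n/\kappa^2\rceil+513\le n$, and split the indices into $J$ groups of size at least $n/(2J)$. By the Paley–Zygmund inequality and symmetry, each group sum is at least half its standard deviation with probability at least $3/32$. Therefore, with probability at least $(3/32)^J$,
$$S(u)\ge(\kappa-1)\sqrt{Jn/8}\ge\tfrac14\kappa\sqrt{Jn}>n+4\kappa\sqrt n .$$
The upper bound on $m$ gives $(3/32)^J\ge c'(d/r)^{-1/2}$. By pairwise independence and Chebyshev's inequality, some $u$ satisfies this inequality with probability at least $0.9$, provided $d/r$ is large.

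Altogether, with probability at least $1/2$, blocks $0$ and $u$ supply $r$ eigenvalues of larger modulus than the eigenvalue on block $a$. Then $X_0$ is diagonal and vanishes on block $a$.

The map $\mathcal A^*\mathcal A$ preserves diagonal matrices. Hence the update $X_{t+1}=(I+\mu M(X_t))X_t(I+\mu M(X_t))$ preserves both properties, and $\|X_t-X_\star\|\ge1$ for all $t$. $\square$

**Remark A.1.** If $m\le crd\log(d/r)$, then $n<k$ with probability at least $1/2$. In that case some $u\ne0$ is orthogonal to every $b_i$. Translating the diagonal of $X_\star$ by $u$ leaves the data unchanged, and for $\kappa>1$ it changes the matrix. For $\kappa=1$, use $n<k-1$ and choose $u\ne a$. This is the stabilizer argument of Gross [8].

## Appendix B: Proof of Theorem 1.4

Constants in this appendix may depend on $\mu$. As before, write $\mathcal E=\mathcal A^*\mathcal A-\mathcal I$, $H_t=X_t-X_\star$ and $M_t=-H_t-\mathcal E(H_t)$.

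**The ensemble.** Let $X_\star$ be a projector of rank $r$, and let $v$ be a unit vector in its range. The matrices
$$B_1=vv^\top,\qquad B_2=(X_\star-B_1)/\sqrt{r-1}$$
are orthonormal. Draw a uniform sign $s$, and then a centered Gaussian symmetric matrix $A$ with covariance operator
$$\Sigma_s=(1+s/2)\mathcal I+\frac s4(B_1\otimes B_2+B_2\otimes B_1).$$
Its eigenvalues lie in $[1/4,7/4]$, and its average over $s$ is $\mathcal I$. Thus $A$ is isotropic sub-Gaussian.

Put $\delta=C\sqrt{rd/m}$ and $b=r^{3/2}d/m$. Then $\delta\to0$ and $\delta^2\sqrt r\asymp b\ge r^\eta$. Bernstein's inequality and the standard net argument (see [5] and [14, Appendix A]) give the following bounds with probability tending to one:
$$\|\mathcal E(X_\star)\|\le\delta,\qquad|\langle\mathcal EZ,Z'\rangle|\le\delta\|Z\|_F\|Z'\|_F,\qquad\|\mathcal E(Y)\|\le\frac\delta{\sqrt r}\|Y\|_* .\tag{17}$$
Here $Z,Z'$ range over symmetric matrices of rank at most $4r$, and $Y$ over all symmetric matrices. The last bound follows from the rank-one estimate and the spectral decomposition of $Y$.

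**The bias.** Consider
$$Q=\langle\mathcal EB_1,\mathcal T_\star\mathcal EX_\star\rangle=\frac1{m^2}\sum_{i,j}\langle Y_i,\mathcal T_\star Z_j\rangle,$$
where $Y_i=\langle A_i,B_1\rangle A_i-B_1$ and $Z_j=\langle A_j,X_\star\rangle A_j-X_\star$ are centered. Let $D=rd-r(r-1)/2$ be the dimension of the tangent space. We have
$$\langle B_1,\Sigma_sX_\star\rangle=1+\frac s2+\frac s4\sqrt{r-1},\qquad\operatorname{tr}(\mathcal T_\star\Sigma_s)=\Big(1+\frac s2\Big)D .$$
The Gaussian fourth moment formula, applied conditionally on $s$, gives
$$m\,\mathbb EQ=\mathbb E\big[\langle A,B_1\rangle\langle A,X_\star\rangle\|\mathcal T_\star A\|_F^2\big]-1=D\Big(\frac54+\frac{\sqrt{r-1}}8\Big)+O(\sqrt r).$$
Thus $\mathbb EQ\asymp b$.

A summand with $i=j$ has second moment $O(r(rd)^2)$. One with $i\ne j$ has second moment $O(r\cdot rd)$, and such summands are uncorrelated for different unordered pairs. It follows that
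$$\operatorname{Var}Q\lesssim b^2\Big(\frac1m+\frac1{rd}\Big).$$
Hence $Q\asymp b$ with probability tending to one. We work on this event and on (17).

**The first step.** The expansion in Lemma 2.2 is valid in the spectral norm in every dimension. It gives $H_0=\mathcal T_\star\mathcal EX_\star+R_0$, where $R_0$ has rank at most $4r$ and norm $O(\delta^2)$. By (17),
$$\|H_0\|\lesssim\delta,\qquad\|M_0\|\lesssim b,\qquad v^\top M_0v=-Q+O(\delta b).$$
Therefore $|v^\top(I+\mu M_0)X_0v|\gtrsim b$. Since $\|U_0\|\le2$, we conclude that $\|X_1\|\gtrsim b^2$.

Also by (17), $\|M_0U_0\|_F\lesssim\|H_0\|_F\lesssim\delta\sqrt r$. Apply $\|YZ\|_*\le\|Y\|_F\|Z\|_F$ to the update
$$H_{t+1}=H_t+\mu(M_tX_t+X_tM_t)+\mu^2M_tX_tM_t\tag{18}$$
at $t=0$. This gives $\|H_1\|_*\lesssim\delta r$.

**Divergence.** Define
$$\lambda_t=\|X_t\|,\qquad n_t=\max\{\|H_t\|_*,\delta r\},\qquad\vartheta_t=\frac{\delta n_t}{\sqrt r\,\lambda_t}.$$
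We have shown that $\lambda_1\gtrsim b^2$ and $\vartheta_1\lesssim1/b$.

Suppose that $\lambda_t\ge C$ and $\vartheta_t\le1/4$. By (17), $\|\mathcal E(H_t)\|\le\lambda_t/4$, and so $\|M_t\|\le2\lambda_t$. A leading unit eigenvector $x$ of $X_t$ satisfies $x^\top M_tx\le1-3\lambda_t/4$. Since $X_t\succeq\lambda_txx^\top$,
$$\lambda_{t+1}\ge\lambda_t(1+\mu x^\top M_tx)^2\gtrsim\lambda_t^3 .$$
Next, $\|H_t\|_F\le\sqrt{\lambda_tn_t}$ and $\delta\sqrt r\le\sqrt{n_t}$. Hence
$$\|M_tX_t\|_*\le\|M_t\|n_t+n_t+\delta\sqrt r\,\|H_t\|_F\lesssim\lambda_tn_t .$$
By (18), $n_{t+1}\lesssim\lambda_t^2n_t$, and therefore $\vartheta_{t+1}\le C\vartheta_t$.

Because $b\ge r^\eta$, for large $r$ these estimates can be iterated until $\lambda_t\ge r^2$. The number of steps depends only on $\eta$.

Finally, whenever $\|U_t\|_F^2\ge r^2$, we have $\|X_t\|_F\ge r^{3/2}$. Then (17) gives
$$-\langle M_t,X_t\rangle\ge\tfrac12\|X_t\|_F^2\ge\frac{\|U_t\|_F^4}{2r}.$$
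It follows that
$$\|U_{t+1}\|_F\ge\frac{\mu|\langle M_t,X_t\rangle|}{\|U_t\|_F}-\|U_t\|_F\ge2\|U_t\|_F .$$
The iterates therefore diverge. $\square$

**Remark B.1.** For every isotropic sub-Gaussian ensemble, $m\ge C\kappa^2r^{3/2}d$ samples suffice with step size $c/(\kappa\|X_\star\|)$. Indeed, the induction in [14, Lemma 4.10] needs virtual sequences only to ensure $\|\mathcal E(H_t)\|\le c/\kappa$, in our normalization $\sigma_{\min}=1$. The same induction maintains $\|H_t\|_F\le3\|H_0\|_F\lesssim\delta\kappa\sqrt r$. The RIP alone then gives $\|\mathcal E(H_t)\|\lesssim\delta^2\kappa\sqrt r$, which is small enough at this sample size. Thus the exponent $3/2$ in Theorem 1.4 cannot be increased.
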